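# A Short Proof of the Asymptotic Linear Formulation for Two-Scale Controlled PDMP

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives an elementary proof of the theorem of Goreac and Serea on two-scale controlled piecewise deterministic Markov processes. For bounded Lipschitz data and a uniformly continuous jump kernel, if the discounted values converge uniformly on a compact invariant set to a function of the slow variable, then the limit is the value of a primal problem over measures and of a dual problem over test functions. Their support conditions for optimal measures follow. The key observation is that the Poisson integral of the value function is already an approximate classical subsolution. The printed statement needs four corrections, and we show by examples that each is necessary.

## 1. Introduction

Our purpose is to prove, from the definition of the process, the two main results of Goreac and Serea [1, Theorems 4.1 and 4.2] on controlled piecewise deterministic Markov processes (PDMP) with two time scales.

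The difficulty is to find smooth subsolutions close to a value function that is only uniformly continuous. In [1] they are imported from [2, 3], where they are built in four stages. The value is characterized as a viscosity solution [4]. A second control problem is formed by Krylov's shaking of the coefficients [5]. Its value is shown to converge uniformly to the original one. Finally, it is mollified, using the stability of viscosity subsolutions. The same method is used for diffusions and jump-diffusions in [6, 7], and [8] is a companion of [1] on singularly perturbed stochastic systems. Other routes to linear formulations can be found in [9, 10] for deterministic systems, and in [11, 12] for controlled martingale problems with relaxed controls.

We convolve the value function itself with the Poisson kernel. A map that almost preserves distances changes this kernel by a factor close to one, so the convolution almost commutes with the flow (Lemma 3.2). Together with Banach's fixed point theorem, this inequality replaces all four stages. No viscosity solution, auxiliary control problem or minimax theorem is used.

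Lemma 3.2 is a form, for flows and the uniform norm, of the commutator lemma of Friedrichs [13] and DiPerna–Lions [14]. The first-jump contraction in Lemma 3.1 is classical [4, 15], and we include its proof. The passage to the limit and the support argument follow the ideas of [1]. The simplification lies in the construction of the test functions.

Read literally, [1, Theorem 4.1] is false. We make the following corrections.

- (a) The two norms in the dual constraint are read as one-sided suprema, which is how the proof in [1] uses them.
- (b) The dual problem is posed on a set where the values are assumed to converge. This may be the whole space.
- (c) The dual constraint is required for all small $\varepsilon$, rather than for all $\varepsilon$.
- (d) Limit measures are taken along sequences $\varepsilon_n\to0$. Proposition 4.1 gives conditions under which the lower limit of [1] can be kept.

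Section 2 contains the definitions and assumptions. Section 3 treats a single scale. Section 4 proves the two main results and ends with the examples that force (a)–(d). These examples are not used in the proofs.

## 2. Controlled PDMP and Standing Assumptions

The state space is $\mathbb R^d$ and the control space $U$ is a compact metric space. The process is specified by a vector field $f(y,u)$, a jump rate $\lambda(y,u)\ge0$ and a Borel probability kernel $Q(y,u,dz)$; see [15]. We write
$$qw(y,u):=\lambda(y,u)\int w(z)\,Q(y,u,dz),$$
$$\mathcal U^u\varphi(y):=\langle\nabla\varphi(y),f(y,u)\rangle+q\varphi(y,u)-\lambda(y,u)\varphi(y).$$
The uniform norm is $\|\cdot\|$. The space $BUC$ consists of the bounded uniformly continuous functions, and $C_b^1$ of the bounded functions with bounded continuous gradient.

For a Borel map $a:\mathbb R_+\to U$, let $\Phi^{x,a}_t$ solve $\dot\Phi_t=f(\Phi_t,a_t)$, $\Phi_0=x$. A *control* is a Borel map $\pi:\mathbb R^d\times\mathbb R_+\to U$. Starting from $x$, the process uses $a=\pi(x,\cdot)$ and follows $\Phi^{x,a}$ until it jumps. The jump occurs at rate $\lambda(\Phi_t^{x,a},a_t)$, and the new position has law $Q(\Phi_t^{x,a},a_t,\cdot)$. The construction then restarts from that position with the clock reset.

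Let $X_t$ and $u_t$ be the state and the action at time $t$. The occupation measure $\gamma^{x,\pi}\in\mathcal P(\mathbb R^d\times U)$ is defined by
$$\int c\,d\gamma^{x,\pi}=J_c^\pi(x):=\mathbb E\int_0^\infty e^{-t}c(X_t,u_t)\,dt,\qquad c\text{ bounded and Borel}.$$

### 2.1. Standing Assumptions

**(A1)** The functions $f$ and $\lambda$ are continuous, bounded by a constant $C$, and $C$-Lipschitz in $y$ for every $u$.

**(A2)** For every $w\in BUC$, the function $qw(\cdot,u)$ is uniformly continuous, uniformly in $u$.

Both follow from (A1)–(A3) of [1]. The cost $g$ is bounded and Lipschitz on $\mathbb R^d\times U$; in [1] it depends on the state only. The value function is $v_g:=\inf_\pi J_g^\pi$.

## 3. The LP Approach for a Single Scale

### 3.1. The First-Jump Operator

The set of constraints at $x$ is
$$\Theta(x):=\Big\{\gamma\in\mathcal P(\mathbb R^d\times U):\ \int\big(\mathcal U^u\varphi(y)+\varphi(x)-\varphi(y)\big)\,\gamma(dy,du)=0\ \ \forall\varphi\in C_b^1\Big\}.$$
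For bounded Borel functions $c$ and $w$, put
$$e_t^{x,a}:=\exp\Big(-t-\int_0^t\lambda(\Phi^{x,a}_s,a_s)\,ds\Big),\qquad T_a^cw(x):=\int_0^\infty e^{x,a}_t\,(c+qw)(\Phi^{x,a}_t,a_t)\,dt,$$
and $T^c_\pi w(x):=T^c_{\pi(x,\cdot)}w(x)$.

Along each trajectory $\int_0^\infty(1+\lambda)e_t\,dt=1$, and $\lambda\le\kappa(1+\lambda)$ with $\kappa:=C/(1+C)<1$. These operators are therefore monotone $\kappa$-contractions for the uniform norm. Conditioning on the first jump gives $J_c^\pi=T_\pi^cJ_c^\pi$, so $J_c^\pi$ is the unique bounded Borel fixed point of $T^c_\pi$.

**Lemma 3.1.** *(i) Every $\gamma^{x,\pi}$ belongs to $\Theta(x)$.*

*(ii) One has $v_g\in BUC$ and $v_g=\inf_aT^g_av_g$.*

**Proof.** (i) Let $\varphi\in C_b^1$ and $c(y,u):=\varphi(y)-\mathcal U^u\varphi(y)$. The integrand of $T_a^c\varphi$ equals $-\frac d{dt}[e_t\varphi(\Phi_t)]$ for almost every $t$. Hence $T_\pi^c\varphi=\varphi$, and so $\int c\,d\gamma^{x,\pi}=\varphi(x)$.

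(ii) Let $w\in BUC$. Let $B$ be a bound for $g+qw$, and $\sigma$ a modulus of continuity in $y$ valid for all $u$. By Gronwall's lemma, $\Phi_t^{x,a}$ and $e_t^{x,a}$ are $e^{Ct}$-Lipschitz in $x$. Splitting the integral at any time $R$ gives
$$|T^g_aw(x)-T^g_aw(x')|\le R\,\sigma(e^{CR}|x-x'|)+RBe^{CR}|x-x'|+2Be^{-R}.$$
Thus the family $(T^g_aw)_a$ is uniformly equicontinuous, and $\inf_aT_a^g$ is a contraction of $BUC$. From now on, let $w$ be its fixed point.

For every $\pi$ we have $w\le T^g_\pi w$, and iteration gives $w\le J_g^\pi$.

Conversely, fix $\beta>0$. Partition $\mathbb R^d$ into countably many cubes on which $w$ and all the $T^g_aw$ oscillate by at most $\beta$. For each cube, choose $a$ with $T^g_aw\le w+\beta$ at its centre, and let $\pi(x,\cdot):=a$ on that cube. Then $\pi$ is a control and $\|T^g_\pi w-w\|\le3\beta$, so $\|J_g^\pi-w\|\le3\beta/(1-\kappa)$. Hence $w=v_g$. $\square$

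### 3.2. Subsolutions From the Poisson Kernel

Let $p_\delta(z):=c_d\,\delta\,(\delta^2+|z|^2)^{-(d+1)/2}$, normalized to have integral one. For $w\in BUC$, set
$$P_\delta w:=p_\delta*w,\qquad m_\delta(w):=\sup_x\int|w(z)-w(x)|\,p_\delta(z-x)\,dz.$$
Since $\nabla p_\delta$ is integrable, $P_\delta w\in C_b^1$. Moreover $\|P_\delta w-w\|\le m_\delta(w)$. As $\delta\to0$, $m_\delta(w)\to0$ uniformly over any bounded, uniformly equicontinuous family.

**Lemma 3.2.** *Let $\Psi$ be a bijection of $\mathbb R^d$ such that $\Psi$ and $\Psi^{-1}$ are $L$-Lipschitz. Then, for $w\in BUC$,*
$$\|P_\delta(w\circ\Psi)-(P_\delta w)\circ\Psi\|\le(L^{2d+1}-1)\,m_\delta(w).$$

**Proof.** Fix $x$. Let $\nu:=p_\delta(z-\Psi(x))\,dz$, and let $\nu'$ be the image of $p_\delta(y-x)\,dy$ under $\Psi$. The ratio $p_\delta(y-x)/p_\delta(\Psi(y)-\Psi(x))$ lies in $[L^{-d-1},L^{d+1}]$. Also, $\Psi$ changes the Lebesgue measure of a Borel set by a factor in $[L^{-d},L^d]$. Hence $L^{-2d-1}\nu\le\nu'\le L^{2d+1}\nu$, and so $|\nu'-\nu|\le(L^{2d+1}-1)\nu$. Both measures have mass one, so
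$$\Big|\int w\,d\nu'-\int w\,d\nu\Big|=\Big|\int\big(w-w(\Psi(x))\big)\,d(\nu'-\nu)\Big|\le(L^{2d+1}-1)\,m_\delta(w).\qquad\square$$

**Proposition 3.1.** *Assume (A1)–(A2) and let $\beta>0$. For all small $\delta$, the function $\varphi:=P_\delta v_g\in C_b^1$ satisfies*
$$\|\varphi-v_g\|\le\beta\qquad\text{and}\qquad\mathcal U^u\varphi+g-\varphi\ge-\beta\ \text{ on }\mathbb R^d\times U.\tag{1}$$

**Proof.** Write $v=v_g$ and fix $u\in U$. Let $\Phi_t$ be the flow of $f(\cdot,u)$, and put
$$h_u:=(g+qv)(\cdot,u)-(1+\lambda(\cdot,u))\,v.$$
In Lemma 3.1(ii), restrict the infimum to those $a$ that equal $u$ on $[0,t)$. Minimizing over the rest of $a$ gives
$$v(y)\le\int_0^te_s^{y,u}\,(g+qv)(\Phi_s(y),u)\,ds+e_t^{y,u}\,v(\Phi_t(y)).$$
Here $|\Phi_s(y)-y|\le Cs$ and $e_s^{y,u}=1-s(1+\lambda(y,u))+O(s^2)$. By uniform continuity,
$$v\circ\Phi_t-v\ge-t\,h_u-o(t),\qquad\text{uniformly on }\mathbb R^d.$$
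Apply $P_\delta$, and use Lemma 3.2 with $\Psi=\Phi_t$ and $L=e^{Ct}$:
$$\varphi\circ\Phi_t-\varphi\ge-t\,P_\delta h_u-\big(e^{(2d+1)Ct}-1\big)m_\delta(v)-o(t).$$
Dividing by $t$ and letting $t\to0$, we obtain
$$\langle\nabla\varphi,f(\cdot,u)\rangle+h_u\ge-m_\delta(h_u)-(2d+1)C\,m_\delta(v).$$
Replacing $v$ by $\varphi$ in $h_u$ changes the left side by at most $(2C+1)m_\delta(v)$. Therefore
$$\mathcal U^u\varphi+g-\varphi\ge-m_\delta(h_u)-\big((2d+3)C+1\big)m_\delta(v).$$
By (A1)–(A2), the family $(h_u)_{u\in U}$ is bounded and uniformly equicontinuous. So the right side tends to $0$ with $\delta$, uniformly in $u$, and so does $\|\varphi-v\|$. $\square$

For a given initial point $x$, let
$$F_\varphi(y,u):=\mathcal U^u\varphi(y)+g(y,u)+\varphi(x)-\varphi(y).$$
By the definition of $\Theta(x)$,
$$\int F_\varphi\,d\gamma=\int g\,d\gamma\qquad\text{for all }\gamma\in\Theta(x),\ \varphi\in C_b^1.\tag{2}$$
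We now recover the linearization theorem of [2].

**Corollary 3.1.** *Under (A1)–(A2), for every $x\in\mathbb R^d$,*
$$\sup_{\varphi\in C_b^1}\ \inf_{\mathbb R^d\times U}F_\varphi=\inf_{\gamma\in\Theta(x)}\int g\,d\gamma=v_g(x).$$
*If $x$ lies in a closed set $\mathbb K$ that is invariant under every control, then every $\gamma\in\Theta(x)$ is carried by $\mathbb K\times U$.*

**Proof.** By (2) and Lemma 3.1(i), the three quantities are in nondecreasing order. The function in (1) satisfies $F_\varphi\ge v_g(x)-2\beta$, so they are equal. For the last assertion, take the cost $-\min(1,\operatorname{dist}(y,\mathbb K))$, whose value at $x$ is $0$. $\square$

## 4. Two-Scale Systems. The Limit Problem

### 4.1. The Two Scales

Let $d=N+M$ and $y=(y_1,y_2)$, with $y_1$ slow and $y_2$ fast. For $\varepsilon>0$, the characteristics are $f^\varepsilon=(f_1,f_2/\varepsilon)$, $\lambda^\varepsilon=\lambda_1+\lambda_2/\varepsilon$ and
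$$q^\varepsilon w(y,u)=\lambda_1(y,u)\int w(z,y_2)\,Q_1(y,u,dz)+\frac{\lambda_2(y,u)}\varepsilon\int w(y_1,z)\,Q_2(y,u,dz).$$

As in [1], the functions $f_i,\lambda_i$ satisfy (A1). For $h\in BUC$, the map $y\mapsto\int h(z)\,Q_i(y,u,dz)$ has a modulus of continuity that depends only on the bound and the modulus of $h$. The sections of a function $w\in BUC$ share a bound and a modulus, so (A1)–(A2) hold for each $\varepsilon$. A superscript $\varepsilon$ marks the corresponding objects of Section 3.

Also as in [1], there are compact sets $\mathbb K_1,\mathbb K_2$, each invariant for its own component when the other component is frozen in its set. Put $\mathbb K:=\mathbb K_1\times\mathbb K_2$. Constant controls and continuity show that, on $\mathbb K\times U$,
$$\operatorname{dist}(y_i+tf_i(y,u),\mathbb K_i)=o(t)\ \text{ as }t\downarrow0,\qquad\lambda_i(y,u)\,Q_i(y,u,\mathbb K_i^c)=0.$$
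The first relation and Gronwall's lemma, applied to $\operatorname{dist}(\Phi_t,\mathbb K)$, keep the flow in $\mathbb K$. The second keeps the jumps in $\mathbb K$. Thus $\mathbb K$ is invariant for every $\varepsilon$.

### 4.2. The Limit Set of Constraints

Fix $x=(x_1,x_2)\in\mathbb K$. By Corollary 3.1, all the sets $\Theta^\varepsilon(x)$ lie in the weakly compact space $\mathcal P(\mathbb K\times U)$. Define
$$\Theta^0(x):=\Big\{\lim_n\gamma_n:\ \gamma_n\in\Theta^{\varepsilon_n}(x),\ \varepsilon_n\to0\Big\},\qquad\Lambda_g(x):=\inf_{\gamma\in\Theta^0(x)}\int g\,d\gamma.$$

The next statement serves only to compare $\Theta^0(x)$ with the lower limit used in [1]. Its proof is the usual support function argument for convex sets.

**Proposition 4.1.** *If $v^\varepsilon_c(x)$ converges as $\varepsilon\to0$ for every bounded Lipschitz cost $c(y,u)$, then $\Theta^0(x)=\liminf_{\varepsilon\to0}\Theta^\varepsilon(x)$. If it converges for every such cost $c(y)$, the same equality holds for the sets of state marginals.*

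**Proof.** Let $\gamma=\lim\gamma_n\in\Theta^0(x)$. Let $\mathbf c=(c_1,\dots,c_k)$ be costs of the relevant kind, and put $b:=\int\mathbf c\,d\gamma$. By Corollary 3.1, the distance from $b$ to the convex set $\{\int\mathbf c\,d\gamma':\gamma'\in\Theta^\varepsilon(x)\}$ is
$$\max_{|p|\le1}\big(v^\varepsilon_{p\cdot\mathbf c}(x)-p\cdot b\big).$$
These functions of $p$ are equi-Lipschitz and converge pointwise, hence uniformly. Their limit is nonpositive, because $v^{\varepsilon_n}_{p\cdot\mathbf c}(x)\le\int p\cdot\mathbf c\,d\gamma_n\to p\cdot b$. So the distance tends to $0$. Lipschitz functions are dense in $C(\mathbb K\times U)$ and in $C(\mathbb K)$, so $\gamma$, respectively its marginal, belongs to the lower limit. The other inclusion follows from compactness. $\square$

### 4.3. First Main Result: Representation of the Limit Value

Let $S=S_1\times S_2$ be any product set containing $\mathbb K$. We assume that, for some function $\xi$ and some continuous $\omega$ with $\omega(0)=0$,
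$$\sup_{y\in S}|v_g^\varepsilon(y)-\xi(y_1)|\le\omega(\varepsilon).\tag{3}$$
For $S=\mathbb K$, this is hypothesis (17) of [1]. We need it only for the given cost $g$.

For $\varphi\in C_b^1(\mathbb R^{N+M})$, set
$$\operatorname{osc}_2\varphi:=\sup\{|\varphi(y_1,z)-\varphi(y_1,z')|:\ y_1\in S_1,\ z,z'\in S_2\},$$
$$G^\varepsilon_\varphi(y,u):=\mathcal U^{u;\varepsilon}\varphi(y)+g(y,u)+\sup_{S_2}\big(-\varphi(y_1,\cdot)\big)+\sup_{S_2}\varphi(x_1,\cdot).$$
Call $\mu\in\mathbb R$ *feasible* if there is $\alpha\in C(\mathbb R_+;\mathbb R_+)$ with $\alpha(0)=0$ such that, for every small $\varepsilon>0$, some $\varphi\in C_b^1$ satisfies
$$\operatorname{osc}_2\varphi\le\alpha(\varepsilon)\qquad\text{and}\qquad\mu\le G^\varepsilon_\varphi\ \text{ on }S\times U.\tag{4}$$
The dual value $\Lambda_g^*(x_1)$ is the supremum of the feasible numbers.

**Theorem 4.1.** *Under the assumptions of Section 4.1 and (3), for every $x=(x_1,x_2)\in\mathbb K$,*
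$$\xi(x_1)=\Lambda_g(x)=\Lambda_g^*(x_1),$$
*and the infimum defining $\Lambda_g(x)$ is attained.*

**Proof.** By Corollary 3.1, $\int g\,d\gamma\ge v_g^\varepsilon(x)$ on $\Theta^\varepsilon(x)$. Hence $\int g\,d\gamma\ge\xi(x_1)$ on $\Theta^0(x)$. Now choose $\gamma_n\in\Theta^{1/n}(x)$ with $\int g\,d\gamma_n\le v_g^{1/n}(x)+1/n$. By compactness this sequence has a cluster point, which lies in $\Theta^0(x)$ and has cost $\xi(x_1)$. This proves the assertions on $\Lambda_g$.

For the dual value, note that
$$F_\varphi^\varepsilon\le G_\varphi^\varepsilon\le F_\varphi^\varepsilon+2\operatorname{osc}_2\varphi\qquad\text{on }S\times U.$$
Let $\mu$ be feasible. Integrate (4) against $\gamma\in\Theta^\varepsilon(x)$, use (2), and minimize over $\gamma$. This gives $\mu\le v_g^\varepsilon(x)+2\alpha(\varepsilon)$ for small $\varepsilon$, so $\mu\le\xi(x_1)$.

Conversely, for each $\varepsilon$ apply Proposition 3.1 to the $\varepsilon$-system with $\beta=\varepsilon$. By (1) and (3), the resulting $\varphi$ satisfies
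$$\operatorname{osc}_2\varphi\le2\omega(\varepsilon)+2\varepsilon=:\alpha(\varepsilon),\qquad G_\varphi^\varepsilon\ge F_\varphi^\varepsilon\ge\xi(x_1)-\omega(\varepsilon)-2\varepsilon\ \text{ on }S\times U.$$
Thus every $\mu<\xi(x_1)$ is feasible. $\square$

### 4.4. Second Main Result: Support of the Optimal Measures

Write $v_n:=v_g^{1/n}(x)$. Take any functions $\varphi_n\in C_b^1$ such that, with $F_n:=F^{1/n}_{\varphi_n}$,
$$\mu_n:=\inf_{\mathbb K\times U}F_n\longrightarrow\xi(x_1).\tag{5}$$
By (2) and Corollary 3.1, one always has $\mu_n\le v_n$. So (5) holds whenever $\varphi_n$ satisfies (1) for the $1/n$-system with tolerances $\beta_n\to0$. This covers our Poisson integrals, as well as the approximating subsolutions used in [1].

Let $\eta$ be a modulus of continuity with $\liminf_{s\downarrow0}\eta(s)/s>0$. Define the following subsets of $\mathbb K\times U$:
$$\Omega^{1,n}:=\big\{F_n\le\xi(x_1)+\eta(|\xi(x_1)-\mu_n|^{1/2})\big\},\qquad\Omega^{2,n}:=\big\{F_n\le v_n+\eta((v_n-\mu_n)^{1/2})\big\}.$$

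**Theorem 4.2.** *Assume the hypotheses of Theorem 4.1 and (5). Let $\gamma$ be a cluster point of a sequence $\gamma_n\in\Theta^{1/n}(x)$.*

*(i) If each $\gamma_n$ is optimal for $v_n$, then $\gamma$ is optimal for $\Lambda_g(x)$, and*
$$\gamma\Big(\bigcap_{m\ge1}\operatorname{cl}\bigcup_{k\ge m}\Omega^{2,k}\Big)=1.$$

*(ii) Suppose that $\|\varphi_n\|+\|\nabla\varphi_n\|=O(1/\delta_n)$, where $0<\delta_n\le1$. If $\gamma_n((\Omega^{1,n})^c)=o(\delta_n/n)$, then $\gamma$ is optimal for $\Lambda_g(x)$.*

The bound on $\varphi_n$ in (ii) holds for convolutions of uniformly bounded functions at scale $\delta_n$, both with the Poisson kernel and with the mollifiers of [1].

**Proof.** (i) Optimality follows from $\int g\,d\gamma_n=v_n\to\xi(x_1)$. By (2), the nonnegative function $F_n-\mu_n$ has $\gamma_n$-integral $s_n:=v_n-\mu_n\to0$. If $s_n=0$, then $\gamma_n(\Omega^{2,n})=1$. Otherwise, Markov's inequality gives
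$$\gamma_n((\Omega^{2,n})^c)\le s_n/\eta(\sqrt{s_n})=O(\sqrt{s_n}).$$
By the portmanteau theorem, each closed set $\operatorname{cl}\bigcup_{k\ge m}\Omega^{2,k}$ has $\gamma$-measure one. So does their intersection.

(ii) We have $\|F_n\|=O(n/\delta_n)$. By (2),
$$\int g\,d\gamma_n\le\xi(x_1)+\eta(|\xi(x_1)-\mu_n|^{1/2})+\big(\|F_n\|+|\xi(x_1)|\big)\,\gamma_n((\Omega^{1,n})^c).$$
The right side tends to $\xi(x_1)=\Lambda_g(x)$, and $\gamma\in\Theta^0(x)$. $\square$

### 4.5. Why the Four Corrections Are Needed

Each example undoes one correction and keeps the others. Data given only on $\mathbb K$ are extended to the whole space so as to satisfy the assumptions of Section 4.1.

**(a) Norms.** Formula (20) of [1] has $\|\varphi(y_1,\cdot)\|_\infty+\|\varphi(x_1,\cdot)\|_\infty$ in place of the two suprema in $G^\varepsilon_\varphi$. With these norms, large constant functions $\varphi$ make the dual value $+\infty$.

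**(b) Domain.** The same formula takes $S=\mathbb R^{N+M}$, while convergence is assumed only on $\mathbb K$. Take $N=M=1$, no motion, $\mathbb K=\{(0,0)\}$ and $g=(1-|y_2|)^+$. Then $\xi(0)=1$. But (4) at $y=(0,1)$ gives $\mu\le\alpha(\varepsilon)$, so the dual value is at most $0$.

**(c) Range of $\varepsilon$.** Take $S=\mathbb K=\{0,1\}^2$, with no drift and no control, and $g=\mathbf 1_{\{y_1=y_2\}}$ on $\mathbb K$. The slow variable flips at rate $R$. The fast one flips at rate $1/\varepsilon$ if $y_1=y_2$, and at rate $2/\varepsilon$ otherwise. Then $g(X_t)$ is a two-state chain, with rate $R+2/\varepsilon$ into the state $1$ and rate $R+1/\varepsilon$ out of it. So (3) holds with $\xi=2/3$.

At $\varepsilon=1/R$, the generator is $RA$, where $A$ is irreducible and independent of $R$. The stationary mean of $g$ is then $3/5$. Suppose that (4) holds at this $\varepsilon$ with $\mu\ge0$, and let $D$ be the oscillation of $\varphi$ on $\mathbb K$. Then $RA\varphi\ge-1-D$. Since $A\varphi$ has stationary mean zero and $A$ annihilates only constants,
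$$D\le C_A\max(-A\varphi)\le C_A(1+D)/R,$$
with $C_A$ depending only on $A$. Thus $D=O(1/R)$, and averaging (4) gives $\mu\le3/5+O(1/R)$. For large $R$, requiring (4) for all $\varepsilon$ therefore gives a dual value below $\xi$.

**(d) Lower limit.** Let $U=\mathbb K_1=\mathbb T$ be the unit circle in $\mathbb C$, and let $y_2=(\zeta,z)\in\mathbb K_2=\mathbb T\times[0,2]$. There are no jumps. With $r:=|y_1-\zeta|$ and $r^i:=e^{i\log r}$, consider
$$\dot y_1=iy_1,\qquad\varepsilon\dot\zeta=ir^2\zeta,\qquad\varepsilon\dot z=r\,(|u-r^i|-z).$$
The coefficients are Lipschitz on $\mathbb K$, because $r\mapsto r^{1+i}$ is Lipschitz.

Put $\rho:=r/\sqrt\varepsilon$. The angle $\theta=\arg(y_1/\zeta)$ solves the autonomous equation $\dot\theta=1-\rho^2$, where $r=2|\sin(\theta/2)|$. For $\varepsilon<4$ this equation has a rest point, so $\theta$ is monotone and travels at most $2\pi$. Hence, uniformly in the initial state,
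$$\int_0^\infty|1-\rho|\,dt=\int_0^\infty\frac{|\dot\theta|}{1+\rho}\,dt\le\int_0^{2\pi}\frac{d\theta}{1+2\varepsilon^{-1/2}|\sin(\theta/2)|}\longrightarrow0.\tag{6}$$
In particular, $r\to0$ and $r/\varepsilon\to\infty$ in measure. Since $r$ is uncontrolled, $|u-r^i|$ can be made equal to any step function with values in $[0,2]$, and $z$ then converges to that function in measure. So (3) holds on $\mathbb K$ for *every* bounded Lipschitz state cost, with
$$\xi(y_1)=\int_0^\infty e^{-t}\min_{0\le b\le2}g(e^{it}y_1,e^{it}y_1,b)\,dt.$$
The rate depends only on the bound and the modulus of $g$. For $g=z$ we get $\xi=0$.

Now suppose that $\gamma^\varepsilon\in\Theta^\varepsilon(x)$ converges to $\gamma$ as $\varepsilon\to0$. Corollary 3.1, applied to the cost $-|1-\rho|$, and (6) give $\int|1-\rho|\,d\gamma^\varepsilon\to0$. A test function equal to $\sqrt\varepsilon\,z$ near $\mathbb K$ gives
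$$\int\big(|\rho u-\varepsilon^{i/2}\rho^{1+i}|-\rho z\big)\,d\gamma^\varepsilon=O(\sqrt\varepsilon).$$
The integrand is Lipschitz in $\rho$, uniformly in $\varepsilon$, so $\int(|u-\varepsilon^{i/2}|-z)\,d\gamma^\varepsilon\to0$. Taking one sequence with $\varepsilon^{i/2}=1$ and another with $\varepsilon^{i/2}=-1$, we find
$$2\int z\,d\gamma=\int\big(|u-1|+|u+1|\big)\,d\gamma\ge2.$$
The infimum of the cost over $\liminf_{\varepsilon\to0}\Theta^\varepsilon(x)$ is therefore at least $1$, although $\xi=0$.

## References

1. D. Goreac and O. S. Serea, Some support considerations in the asymptotic optimality of two-scale controlled PDMP, in *New Trends in Differential Equations, Control Theory and Optimization* (World Scientific, 2016), pp. 155–171.
2. D. Goreac and O. S. Serea, Linearization techniques for controlled piecewise deterministic Markov processes; application to Zubov's method, *Appl. Math. Optim.* **66**, 209 (2012).
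3. D. Goreac, Viability, invariance and reachability for controlled piecewise deterministic Markov processes associated to gene networks, *ESAIM Control Optim. Calc. Var.* **18**, 401 (2012).
4. H. M. Soner, Optimal control with state-space constraint II, *SIAM J. Control Optim.* **24**, 1110 (1986).
5. N. V. Krylov, On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients, *Probab. Theory Related Fields* **117**, 1 (2000).
6. R. Buckdahn, D. Goreac and M. Quincampoix, Stochastic optimal control and linear programming approach, *Appl. Math. Optim.* **63**, 257 (2011).
7. R. Serrano, On the LP formulation in measure spaces of optimal control problems for jump-diffusions, *Systems Control Lett.* **85**, 33 (2015).
8. D. Goreac and O. S. Serea, Optimality issues for a class of controlled singularly perturbed stochastic systems, *J. Optim. Theory Appl.* **168**, 22 (2016).
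9. R. Vinter, Convex duality and nonlinear optimal control, *SIAM J. Control Optim.* **31**, 518 (1993).
10. V. Gaitsgory and M. Quincampoix, Linear programming approach to deterministic infinite horizon optimal control problems with discounting, *SIAM J. Control Optim.* **48**, 2480 (2009).
11. A. G. Bhatt and V. S. Borkar, Occupation measures for controlled Markov processes: characterization and optimality, *Ann. Probab.* **24**, 1531 (1996).
12. T. G. Kurtz and R. H. Stockbridge, Existence of Markov controls and characterization of optimal Markov controls, *SIAM J. Control Optim.* **36**, 609 (1998).
13. K. O. Friedrichs, The identity of weak and strong extensions of differential operators, *Trans. Amer. Math. Soc.* **55**, 132 (1944).
14. R. J. DiPerna and P.-L. Lions, Ordinary differential equations, transport theory and Sobolev spaces, *Invent. Math.* **98**, 511 (1989).
15. M. H. A. Davis, *Markov Models and Optimization* (Chapman & Hall, London, 1993).
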